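# Logarithmic iteration bounds and reversible cut aggregation for L-shaped algorithms with fixed cut slopes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the worst-case number of L-shaped iterations grows with the number $N$ of equally likely scenarios when the cut slopes come from a fixed finite set. This is the case when only the right-hand side is random. We assume relatively complete recourse and a bounded first stage with a fixed constraint matrix. Right-hand sides and first-stage costs are arbitrary real numbers.

The classical bound for the multi-cut algorithm is linear in $N$. We prove that the unmodified algorithm stops at an exact optimum after $O(\log N)$ iterations. This also holds for a mixed-integer first stage if the slopes and the constraint matrix are rational. No deterministic method that sees the scenarios only through cuts achieves a better order in general.

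For a continuous first stage and a fixed number of workers, we give an aggregation scheme that keeps the $O(\log N)$ bound while the size of the master problem is bounded independently of $N$. The size bound is exponential in the square of the number of slopes. Each worker regroups its own stored cuts by rank. In contrast, $N/(2A)$ iterations can be necessary if the initial cuts are placed once and for all in $A$ aggregates, chosen either from the scenario data alone or from those cuts and the first-stage data.

## 1 Introduction

Two-stage stochastic linear programs model decisions that are made before an uncertain outcome is observed and corrected afterwards. Accurate models need many scenarios, so they are commonly solved by the L-shaped algorithm [1], a form of Benders decomposition [2]. A master problem proposes a decision, the scenario subproblems are solved in parallel, and their dual solutions are returned as cuts.

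The single-cut algorithm adds the $N$ cuts together, and the multi-cut algorithm of Birge and Louveaux [3] keeps them apart. Cut aggregation seeks the iteration count of the latter with the small master problem of the former. Biel and Johansson [4] proposed a general framework in which the scenarios are partitioned anew in every iteration. The available worst-case bounds do not tell whether the goal can be reached, because they count the cuts that could be generated. This count is linear in $N$ for multi-cut, polynomial in the aggregate size for static partitions, and a sum over all sets of scenarios for dynamic partitions.

We show that the goal can be reached, as far as the dependence on $N$ is concerned, when the cuts have a fixed finite set of slopes. Assume equally likely scenarios, relatively complete recourse, a bounded first stage with a fixed constraint matrix, and a fixed number of workers. Our results for exact solution are then as follows.

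| Method | Cuts sent per iteration | Worst-case iterations |
|---|---|---|
| Multi-cut, classical bound [3] | up to $N$ | $O(N)$ |
| Multi-cut (Theorems 2.3 and 2.5) | up to $N$ | $\Theta(\log N)$ |
| Static or dynamic aggregation as in Theorem 3.1 | up to $A$ | at least $N/(2A)$ |
| Rank aggregation (Theorems 4.1 and 2.5) | $O(1)$ | $\Theta(\log N)$ |

The upper bounds hold for every slope set and constraint matrix, with constants that depend on them and can be very large. They do not depend on the right-hand sides, the first-stage cost, the starting point or the way ties are broken. No regularization, sampling model or nondegeneracy assumption is used. The lower bounds hold for particular problems with one first-stage variable. For rational slopes and constraint rows, the multi-cut bound extends to a mixed-integer first stage (Theorem 2.4).

The analysis measures progress in probability instead of objective value. We track the probability that a dual solution of the master problem assigns to cuts that are not tight. All iterates for which this probability has the same order are wrong about roughly the same small set of scenarios. That set has few cuts left to reveal, so each order of magnitude occurs a bounded number of times.

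Section 2 develops this argument and applies it to the multi-cut algorithm. Section 3 reviews earlier work and proves the lower bound for static and dynamic aggregation. Section 4 presents rank aggregation, and Section 5 discusses limitations. All proofs are in Appendix A.

## 2 Iteration complexity of L-shaped algorithms

We study the problem

$$
\underset{x\in X}{\text{minimize}}\quad c^Tx+\sum_{s=1}^N\pi_sQ_s(x),\qquad
Q_s(x)=\min\{q_s^Ty : Wy=h_s-T_sx,\ y\ge0\}.
\tag{1}
$$

The set $X=\{x\in\mathbb R^n: a_l^Tx\le b_l\text{ for all }l\}$ is a nonempty polytope, and the probabilities $\pi_s$ are positive. Throughout, $W$ has full row rank and every $Q_s$ is finite on $X$. All problems are solved exactly, and each subproblem returns an optimal vertex of $\Lambda_s=\{\lambda:W^T\lambda\le q_s\}$.

### 2.1 Cut slopes

**Definition 1.** The *slope set* $\{g_1,\dots,g_B\}$ consists of the distinct vectors $-T_s^T\lambda$, where $s$ is a scenario and $\lambda$ is a vertex of $\Lambda_s$.

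We assume $B\ge2$. By duality, on $X$ we have

$$
Q_s(x)=\max_{j}\ell_{sj}(x),\qquad \ell_{sj}(x)=g_j^Tx+\beta_{sj}.
\tag{2}
$$

Here $\beta_{sj}$ is the largest value of $\lambda^Th_s$ over the vertices of $\Lambda_s$ with slope $g_j$, or $-\infty$ if there is no such vertex. We call $\ell_{sj}$ a *piece*. It is *active* at $x$ if $\ell_{sj}(x)=Q_s(x)$. Solving subproblem $s$ at $x$ returns an active piece.

**Definition 2.** Let $U$ be the set of all vectors $g_i-g_j$ and $\pm a_l$. A *circuit* is a nonzero vector orthogonal to $n-1$ linearly independent members of $U$. The *imbalance* is

$$
\kappa=\max\left\{\frac{|u^Td|}{|v^Td|}:\ d\text{ a circuit},\ u,v\in U,\ v^Td\ne0\right\}.
$$

This is the circuit imbalance used in linear programming [5]. If $U$ is integral, Cramer's rule bounds $\kappa$ by the largest absolute determinant of $n$ members of $U$. We write

$$
\gamma=n\kappa+1,\qquad L=1+\left\lfloor\log_2\frac1{\pi_{\min}}\right\rfloor,\qquad \pi_{\min}=\min_s\pi_s .
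$$

For equally likely scenarios, $L=1+\lfloor\log_2N\rfloor$.

Our upper bounds are valid for every problem (1), and they are informative when $B$ and $\kappa$ do not grow with $N$. This holds when only $h_s$ is random. More generally, it holds when $(T_s,q_s)$ takes values in a fixed finite set.

### 2.2 Measuring progress in probability

**Definition 3.** A *dual vector* is a pair $\omega=(\mu,\eta)\ge0$ such that

$$
\sum_j\mu_{sj}=\pi_s\quad\text{for all }s,\qquad c+\sum_{s,j}\mu_{sj}g_j+\sum_l\eta_la_l=0 .
\tag{3}
$$

Its *defect* at $x\in X$ is the weight that it places on inactive pieces and slack rows:

$$
D(\omega,x)=\sum_{(s,j):\ \ell_{sj}(x)<Q_s(x)}\mu_{sj}\ +\sum_{l:\ a_l^Tx<b_l}\eta_l .
$$

Zero defect is complementary slackness. The defect ignores the size of the slacks, which is why the right-hand sides do not enter our bounds. The following estimate is in the tradition of the sensitivity theorems of Cook, Gerards, Schrijver and Tardos [6].

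**Lemma 2.1.** *For all dual vectors $\omega,\omega'$ and all $x,x'\in X$,*

$$
D(\omega,x')\le\gamma\,\big(D(\omega,x)+D(\omega',x')\big).
$$

*This holds for any functions of the form (2) with at least one finite intercept per scenario.*

Now consider any procedure that solves all subproblems at points $x_0,x_1,\ldots\in X$. Let $J_s$ be the index set of the pieces stored for scenario $s$, initially empty. Let $V_k$ be the set of scenarios for which no previously stored piece is active at $x_k$, and let $\nu_k$ be its probability. The pieces returned for the scenarios in $V_k$ are then stored. Storing the other returned pieces as well does not affect the results.

**Definition 4.** An index $k\ge1$ is a *discovery iteration* if $\nu_k>0$ and there is a dual vector $\omega_k$ with $D(\omega_k,x_k)\le2\nu_k$ whose component $\mu$ is supported on previously stored pieces.

**Lemma 2.2.** *There are at most $9\gamma B^2L$ discovery iterations.*

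### 2.3 The multi-cut L-shaped algorithm

The multi-cut algorithm solves the subproblems at an arbitrary $x_0\in X$. In iteration $k\ge1$, it lets $x_k$ be any solution of

$$
\underset{x\in X}{\text{minimize}}\quad c^Tx+\sum_{s=1}^N\pi_s\max_{j\in J_s}\ell_{sj}(x)
\tag{4}
$$

and solves the subproblems at $x_k$. It stops if $\nu_k=0$. Then $x_k$ is optimal, because (4) is a relaxation of (1) that is exact at $x_k$.

Every iteration but the last stores a new piece, so there are at most $1+N(B-1)$ iterations. This is the counting argument of [3] in our notation. Our first theorem replaces $N$ by its logarithm.

**Theorem 2.3.** *The multi-cut L-shaped algorithm stops at an optimal solution of (1) after at most $9\gamma B^2L+1$ iterations.*

The order is unchanged when some first-stage variables are integer, however large their ranges are.

**Theorem 2.4.** *Suppose that the $g_j$ and $a_l$ are rational, that some coordinates of $x$ are required to be integer in (1) and (4), and that the problem remains feasible. Then the multi-cut algorithm stops at an optimal solution after at most $CL$ iterations, where $C$ depends only on the vectors $g_j$ and $a_l$.*

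Neither the logarithm nor the factor $\kappa$ can be removed.

**Theorem 2.5.** *The following statements hold for problems with $n=1$, $B=3$ and $N$ equally likely scenarios in which only $h_s$ is random.*

1. *Let $N$ be a power of two. Every deterministic algorithm that learns about the scenarios only through the returned pieces needs at least $\log_2N$ trial points to solve some such problem with $\kappa=2$. The algorithm may choose its trial points freely.*
2. *For every $N$ and every integer $\kappa\ge2$, there are a problem with imbalance $\kappa$ and a starting point for which the multi-cut algorithm needs at least $(\kappa-1)\ln(1+N/\kappa)$ iterations.*

With $\kappa=N$, the second statement shows that a bound in terms of $n$, $B$ and $N$ alone must be linear in $N$.

## 3 Review of aggregation schemes and complexity results

### 3.1 Static and dynamic aggregation

The master problem of Biel and Johansson [4] minimizes $c^Tx+\sum_s\theta_s$ over $x\in X$, subject to aggregated cuts

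$$
\sum_{s\in S}\theta_s\ge\sum_{s\in S}\pi_s\ell_{s,j(s)}(x).
\tag{5}
$$

In each iteration, $S$ ranges over a partition of the scenarios, and $j(s)$ is the piece just returned. A constant partition gives static aggregation, and the one-set partition gives the single-cut algorithm.

Although the partition may change, a cut stays in the aggregate where it was first placed. This is costly even if it applies only to the initial cuts.

**Definition 5.** A scheme is *irrevocable* if the cuts generated at $x_0$ enter the master as the aggregates (5) of one partition $\mathcal S^0$ and remain there, while every other master cut has the form (5) with pieces returned at later iterates.

**Theorem 3.1.** *For every $N$, there is a family of problems with $n=1$, $B=2$, $\kappa=1$, $N$ equally likely scenarios and a common starting point $x_0$, with the following properties.*

1. *The multi-cut algorithm solves every member in two iterations.*
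2. *Let an irrevocable scheme use at most $A$ aggregates in $\mathcal S^0$. Suppose that $\mathcal S^0$ is a function of either (i) the scenario data, or (ii) the first-stage data and the cuts at $x_0$. Then, on some member, the scheme needs at least $N/(2A)$ iterations to produce an optimal iterate.*

The later aggregates may be chosen with full knowledge of the problem, and they may all be singletons. The theorem covers the uniform, distance-based, clustering and granulated rules of [4], with any random seed fixed.

### 3.2 Adaptive aggregation

Trukhanov, Ntaimo and Schaefer [7] merge aggregates as the algorithm proceeds. As discussed in [4], splitting them again requires a record of the individual cuts. Our scheme keeps this record on the workers.

Song and Luedtke [8] aggregate the scenarios themselves and refine the partition using dual solutions. Ramírez-Pico, Ljubić and Moreno [9] combine this idea with Benders cuts. Both works prove finite convergence, and [8] also shows that small exact partitions exist for simple recourse. We are not aware of a logarithmic iteration bound with a bounded master problem for these methods.

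When $q_s$ is deterministic, dual vertices can be pooled across scenarios, as in [10]. If every pooled vertex gives a cut for every scenario, the number of iterations is at most the number of vertices. The master then has at least $N$ rows. This method reads $h_s$ directly, so Theorem 2.5 does not apply to it.

### 3.3 Regularization, parametric search and proximity

Birge, Lu and Zhou [11] bound the iterations of inexact regularized L-shaped algorithms in terms of the accuracy and of Lipschitz or sharpness constants. Cslovjecsek et al. [12] solve block-structured linear programs exactly by parametric search. For $n$ linking constraints, they need $2^{O(n^2)}(T_{\max}\log N)^{n+1}$ parallel operations, where $T_{\max}$ is the cost of a suitable solver for one block. Their method needs no assumption on the slopes, but it simulates that solver symbolically, and the exponent of $\log N$ grows with $n$.

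Our scheme borrows three ideas. Halving a scale under a proximity bound is the method of Hochbaum and Shanthikumar [13] for separable convex optimization. Moving a center only after successful steps comes from bundle methods and regularized decomposition [14]. Summing the terms that are far from their kinks is used by Portnoy and Koenker [15] in quantile regression.

## 4 Rank aggregation

We now reverse the aggregation in every iteration and form new aggregates from the stored pieces. The scenarios are divided arbitrarily among $r$ workers. No aggregate contains scenarios from two workers.

### 4.1 The aggregation scheme

The algorithm maintains a center $z$, a level $\rho$ and a width $\Gamma$. It solves the subproblems at $x_0$, performs one single-cut iteration, and stores the pieces as in Section 2.2. It then sets $z=x_1$ and $\rho=\Gamma=1$. In every later iteration, each worker performs Steps 1–3 on its own scenarios.

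**Step 1: Select.** For $j\in J_s$, let $\sigma_{sj}=Q_s(z)-\ell_{sj}(z)$ be the slack at the center. Let $I_s=\{j\in J_s:\sigma_{sj}=0\}$, which is nonempty. A *class* consists of the worker's scenarios that have the same set $I_s=I$.

For each class and each $j\notin I$, let $\tau_j$ be the smallest number such that the members with $j\in J_s$ and $\sigma_{sj}\le\tau_j$ have probability at least $\Gamma\rho$. Put $\tau_j=\infty$ if there is no such number. A member $s$ *keeps* the pieces

$$
K_s=I\cup\{j\in J_s\setminus I:\sigma_{sj}\le\tau_j\}.
$$

It is *critical* if $\sigma_{sj}<\tau_j$ for some $j\in K_s\setminus I$.

**Step 2: Rank.** Let $\delta=\rho/(2r\hat B^2)$, where $\hat B\le B$ is the number of distinct slopes that the worker has stored. For each pair $i<j$, sort the critical scenarios that keep both pieces by $\beta_{si}-\beta_{sj}$. The *breakpoints* are the values at which the cumulative probability first reaches $\delta,2\delta,\dots$.

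The scenarios at one breakpoint form a *bucket*. So do the scenarios in each open interval that remains when the breakpoints are removed from the real line. Thus every bucket contains a single value or has probability less than $\delta$.

**Step 3: Aggregate.** Two scenarios are placed in the same aggregate if they have the same sets $I_s$ and $K_s$, are both critical or both noncritical, and lie in the same buckets. Each aggregate $S$, with common kept set $K_S$, contributes the cuts

$$
\theta_S\ge\sum_{s\in S}\pi_s\ell_{sj}(x),\qquad j\in K_S .
\tag{6}
$$

**Step 4: Solve and update.** The master discards its previous cuts and minimizes $c^Tx+\sum_S\theta_S$ over $x\in X$, subject to (6). The subproblems are solved at its solution $x_k$. The algorithm stops if the master value equals the objective of (1) at $x_k$. Otherwise, it takes the first applicable action below and then stores the new pieces.

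- **Widen.** If some scenario has a stored piece that exceeds all its kept pieces at $x_k$, double $\Gamma$.
- **Advance.** If $\nu_k\le\rho/4$, set $z=x_k$ and halve $\rho$.
- **Stay.** Leave $z$, $\rho$ and $\Gamma$ unchanged.

### 4.2 Complexity

**Theorem 4.1.** *With a continuous first stage and any number $r$ of workers, the L-shaped algorithm with rank aggregation stops at an optimal solution of (1) after at most $10\gamma B^2L$ iterations. In every iteration, each worker sends at most*

$$
B\,3^B\Big(1+\big(8r\gamma B^52^B+1\big)^B\Big)=(r\gamma2^B)^{O(B)}
$$

*cuts, and the master contains no other cuts.*

**Corollary 4.2.** *Fix $W$, the rows $a_l$, the number of workers, and deterministic data $T_s=T$ and $q_s=q$. Under the assumptions of Section 2, rank aggregation solves (1) with $N$ equally likely scenarios exactly in $O(\log N)$ iterations. Every master problem has size $O(1)$, and $O(\log N)$ cuts are sent in total. These bounds are uniform over $c$, $b$ and $h_1,\dots,h_N$.*

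### 4.3 Practical complexity

The scheme has no tuning parameter and does not need to know $\kappa$ or $B$. The workers form aggregates by sorting and adding. They do not see $c$ or $X$, and no linear program whose size grows with $N$ is ever solved. Besides its cuts, a worker reports its share of the objective, its share of $\nu_k$, and one bit for the widening test.

The price is storage for at most $B$ pieces per scenario on the workers. The size bound in Theorem 4.1 is very large, and it improves on the trivial bound of $NB$ cuts only for very large $N$. Every master value is a valid lower bound, but these values need not increase monotonically.

## 5 Discussion and conclusion

### 5.1 Discussion

The results suggest a different notion of similarity from the distances between current cuts used in [4]. In the example behind Theorem 3.1, all initial cuts are identical, and aggregating them is nevertheless very costly. What matters is where two pieces of the same scenario cross, and how this crossing ranks among those of other scenarios. This information becomes available only after both pieces have been found, which is why old cuts must remain available for regrouping.

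The bounds concern exact termination, like those in [3, 4]. The example behind Theorem 3.1 has exponentially spaced right-hand sides, and it gives no lower bound for a fixed tolerance. We have not run numerical experiments. Our upper bounds give no improvement when $T_s$ or $q_s$ is drawn from a continuous distribution, since $B$ then typically grows with $N$.

We leave open whether a worker-local rule can attain the iteration bound with a master of size polynomial in $r$, $n$, $B$ and $\kappa$. We also leave open whether rank aggregation extends to a mixed-integer master.

### 5.2 Conclusion

For fixed cut slopes, fixed first-stage rows and equally likely scenarios, the multi-cut algorithm needs $O(\log N)$ iterations. This order is optimal in general for deterministic methods based on cuts. Irrevocable aggregation into boundedly many groups can raise the count to order $N$ under the conditions of Theorem 3.1. For a continuous first stage and a fixed number of workers, reversible aggregation keeps the logarithmic count with a master problem of bounded size.

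## Appendix A: Proofs

We use the standard conformal decomposition into circuits [5, 6]. For $e\in\mathbb R^n$, let

$$
\mathcal C(e)=\{d: u^Td\ge0\text{ for all }u\in U\text{ with }u^Te\ge0\}.
$$

The set $U$ is symmetric, and it spans $\mathbb R^n$ because $X$ is bounded. Hence $\mathcal C(e)$ is a pointed cone whose extreme rays are circuits. By Carathéodory's theorem, $e$ is a sum of at most $n$ circuits in $\mathcal C(e)$.

### Proof of Lemma 2.1

Let $e=x'-x$ and $\varepsilon=D(\omega,x)+D(\omega',x')$. Subtracting the equations (3) for the two dual vectors gives

$$
\sum_{s,i,j}\frac{\mu_{si}\mu'_{sj}}{\pi_s}(g_j-g_i)+\sum_l\eta_l'\,a_l+\sum_l\eta_l\,(-a_l)=0 .
\tag{7}
$$

Each term is a nonnegative weight times a vector $u\in U$. Call a term *regular* in the following cases:

- in the first sum, if $\ell_{si}$ is active at $x$ and $\ell_{sj}$ is active at $x'$;
- in the second sum, if row $l$ is tight at $x'$;
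- in the third sum, if row $l$ is tight at $x$.

The irregular terms have total weight at most $\varepsilon$. For regular terms in the three sums, $u^Te$ equals, respectively,

$$
[\ell_{sj}(x')-\ell_{si}(x')]+[\ell_{si}(x)-\ell_{sj}(x)],\qquad b_l-a_l^Tx,\qquad b_l-a_l^Tx' .
$$

All three are nonnegative. The first is positive if $\ell_{si}$ is inactive at $x'$, and the third is positive if row $l$ is slack at $x'$. Therefore $D(\omega,x')\le\varepsilon+w_+$, where $w_+$ is the weight of the regular terms with $u^Te>0$.

Write $e$ as a sum of at most $n$ circuits in $\mathcal C(e)$. Let $d$ be one of them, rescaled by a positive factor so that the smallest nonzero $|u^Td|$ over $U$ is one. Regular terms have $u^Td\ge0$, and irregular terms have $u^Td\ge-\kappa$. Taking the inner product of (7) with $d$ shows that the regular terms with $u^Td>0$ have weight at most $\kappa\varepsilon$.

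A term with $u^Te>0$ has $u^Td>0$ for one of these circuits. Hence $w_+\le n\kappa\varepsilon$. ∎

### Proof of Lemma 2.2

Every positive $\nu_k$ lies in $(\rho/2,\rho]$ for one of the values $\rho=1,\frac12,\dots,2^{1-L}$. Fix $\rho$, and consider only the discovery iterations with $\nu_k\in(\rho/2,\rho]$. Let $\omega=(\mu,\eta)$ be the dual vector of the first one, and let $\mathcal K$ be the set of later ones. We may assume that $\mathcal K$ is nonempty. By Lemma 2.1,

$$
D(\omega,x_k)\le4\gamma\rho,\qquad k\in\mathcal K .
$$

For a pair $(i,j)$, the set $\{s:\ell_{sj}(x)>\ell_{si}(x)\}$ depends only on $(g_j-g_i)^Tx$ and grows with this number. Hence the union $E_{ij}$ of these sets over $x=x_k$, $k\in\mathcal K$, equals one of them. Piece $i$ is inactive at the corresponding iterate for every $s\in E_{ij}$, so

$$
\sum_{s\in E_{ij}}\mu_{si}\le4\gamma\rho .
$$

Suppose that $k\in\mathcal K$ and that $s\in V_k$ returns piece $j$. Every $i$ with $\mu_{si}>0$ was stored earlier, so it is inactive at $x_k$ and $s\in E_{ij}$. Thus $\pi_s=\sum_{i:\,s\in E_{ij}}\mu_{si}$. Each pair $(s,j)$ occurs in this way at most once, because the piece is then stored. It follows that

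$$
\frac\rho2\,|\mathcal K|\le\sum_{k\in\mathcal K}\nu_k\le\sum_{i,j}\sum_{s\in E_{ij}}\mu_{si}\le4\gamma B^2\rho .
$$

Each value of $\rho$ therefore accounts for at most $1+8\gamma B^2\le9\gamma B^2$ iterations. ∎

### Proof of Theorem 2.3

Linear programming duality for (4) gives a dual vector $\omega_k$ supported on rows that are tight at $x_k$ and on pieces that are maximal at $x_k$ among the stored ones. For $s\notin V_k$, these pieces are active. Hence $D(\omega_k,x_k)\le\nu_k$. Every iteration but the last is therefore a discovery iteration, and Lemma 2.2 applies. ∎

### Proof of Theorem 2.4

We first record two facts.

*Exchange.* If $(u^Td)(u^Td')\ge0$ for all $u\in U$, then every function $\varphi=\max_j\ell_j$ with slopes among the $g_j$ satisfies

$$
\varphi(x+d)+\varphi(x+d')\le\varphi(x)+\varphi(x+d+d').
\tag{8}
$$

Indeed, let $i$ be active at $x+d$ and $j$ at $x+d'$. If $(g_j-g_i)^Td\ge0$, the left side is at most $\ell_i(x)+\ell_j(x+d+d')$. Otherwise $(g_i-g_j)^Td'\ge0$, and it is at most $\ell_j(x)+\ell_i(x+d+d')$.

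*Enclosure.* For a nonempty finite set $Y\subset X$, let

$$
P(Y)=\{x:u^Tx\le\max_{y\in Y}u^Ty\text{ for all }u\in U\}.
$$

Then $Y\subseteq P(Y)\subseteq X$. Choose a maximizer in $Y$ for each $u\in U$. If piece $j$ exceeds piece $i$ somewhere in $P(Y)$, it does so at the maximizer for $g_j-g_i$. If row $l$ is slack somewhere in $P(Y)$, it is slack at the maximizer for $-a_l$. So the weight that a dual vector $\omega$ places on pieces and rows that are inactive or slack somewhere in $P(Y)$ is at most $|U|\max_{y\in Y}D(\omega,y)$.

Now fix $\rho$. It suffices to bound the number of iterations with $\nu_k\in(\rho/2,\rho]$ by a constant.

A *slice* $X'$ is obtained from $X$ by adding equations $f^Tx=\text{const}$, where the vectors $f$ are integral, linearly independent, and supported on the integer coordinates. Let $\mathcal K$ be the set of iterations $k\ge1$ with $\nu_k\in(\rho/2,\rho]$ and $x_k\in X'$. We prove that $|\mathcal K|=O(1)$ by downward induction on the number of equations. Constants may depend on the vectors $g_j$, $a_l$ and $f$ only. The set $U$, dual vectors and defects now refer to $X'$, with each equation written as two rows.

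**Step 1: A nearby continuous solution.** This is the proximity argument of [6, 13]. For $k\in\mathcal K$, let $F_k$ be the objective of (1) with $Q_s$ replaced by its model in (4) for each $s\in V_k$. It dominates the objective of (4) and agrees with it at $x_k$. Hence $x_k$ minimizes $F_k$ over the mixed-integer points of $X'$.

Let $\bar x$ minimize $F_k$ over all of $X'$. Write $\bar x-x_k=\sum_i\alpha_id_i$, with $\alpha_i\ge0$ and at most $n$ primitive integral circuits $d_i\in\mathcal C(\bar x-x_k)$. Put $d=\sum_i\lfloor\alpha_i\rfloor d_i$ and $d'=\bar x-x_k-d$. Both lie in this cone, so $x_k+d$ and $x_k+d'$ belong to $X'$.

The point $x_k+d$ is mixed-integer, so $F_k(x_k+d)\ge F_k(x_k)$. By (8), the point $\bar x_k=x_k+d'$ then minimizes $F_k$ over $X'$. It satisfies $\|\bar x_k-x_k\|=O(1)$. By duality, it has a dual vector of defect at most $\nu_k\le\rho$.

Fix one of these dual vectors $\omega$, and let $P=P(\{\bar x_k:k\in\mathcal K\})$. Lemma 2.1 and the enclosure fact give $D(\omega,x)=O(\rho)$ for all $x\in P$.

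**Step 2: Iterates outside the projection of $P$.** By Fourier–Motzkin elimination, the projection of $P$ onto the integer coordinates is described by inequalities $f^Tx\le\zeta_f$. The vectors $f$ belong to a finite set of integral vectors that depends only on $U$.

Suppose that $x_k$ violates one of them. Since $\bar x_k$ satisfies it, the integer $f^Tx_k$ lies in $(\zeta_f,\zeta_f+O(1)]$. Moreover, $f$ is linearly independent of the equations of $X'$, because $f^Tx_k\ne f^T\bar x_k$. These iterates therefore lie in $O(1)$ slices with one more equation, and their number is $O(1)$ by induction. When the equations determine all integer coordinates, there are no such iterates. This starts the induction.

**Step 3: The remaining iterates.** Let $\mathcal K'$ index them. For $k\in\mathcal K'$, some $\hat x\in P$ has the same integer coordinates as $x_k$. Add rows to $X'$ that fix these coordinates. The point $x_k$ minimizes the objective of (4) over the resulting polytope, so it has a dual vector of defect at most $\rho$ there. Extend $\omega$ by zeros on the new rows. Lemma 2.1 for this polytope, applied to $\hat x$ and $x_k$, gives $D(\omega,x_k)=O(\rho)$.

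Call a scenario *stable* if one of its pieces is active at all $x_k$ with $k\in\mathcal K'$. By the enclosure fact, the unstable scenarios have probability $O(\rho)$. Define the *type* of $k$ as the set of $u\in U$ for which $x_k$ maximizes $u^Tx$ among these iterates. There are at most $2^{|U|}$ types.

Let $k<k'$ have the same type, and let $s$ be stable with piece $i$. After iteration $k$, some stored piece $j$ is active at $x_k$. The function $\ell_{sj}-\ell_{si}$ vanishes at $x_k$ and is nonpositive at all iterates in $\mathcal K'$. Hence $g_j-g_i$ belongs to the type of $k$. It follows that $j$ is active at $x_{k'}$, so $s\notin V_{k'}$.

Thus $V_k$ contains only unstable scenarios, except in the first iteration of each type. A scenario belongs to at most $B$ of the sets $V_k$, and each of these sets has probability above $\rho/2$. Therefore $|\mathcal K'|=O(1)$. Taking $X'=X$ and summing over the $L$ values of $\rho$ completes the proof. ∎

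### Proof of Theorem 2.5

A nonnegative maximum of affine functions with fixed slopes is a recourse function with fixed $W$, $T$ and $q$, by its epigraph formulation. We specify examples in this form. Both have $c=0$.

**Statement 1.** Let $N=2^p$ and $X=[0,1]$. Index the scenarios by $s\in\{0,1\}^p$, and put $\xi_s=\sum_{i=1}^ps_i5^{-i}$. For a hidden string $t\in\{0,1\}^p$, define

$$
Q_s(x)=\max\{x-\xi_s,\ \xi_s-x,\ R_s\}.
$$

Here $R_t=0$, and $R_s=\frac54 5^{-i}$ if $s$ first differs from $t$ in position $i$. Since $|\xi_t-\xi_s|\le R_s$, the point $\xi_t$ minimizes every $Q_s$. It is the unique optimum because $Q_t(x)=|x-\xi_t|$.

An adversary fixes $t_k$ when it receives the $k$th trial point $x$. The two groups of points $\xi_s$ with prefixes $t_1\cdots t_{k-1}0$ and $t_1\cdots t_{k-1}1$ are separated by a gap of at least $\frac34 5^{-k}$. The adversary chooses a group at distance at least $\frac38 5^{-k}$ from $x$.

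Scenarios in this group have $R_s\le\frac14 5^{-k}$ whatever the later bits are, so their active piece at $x$ is determined. All other functions $Q_s$ are determined by $t_1,\dots,t_k$. Thus, with a fixed tie-breaking rule, the answers do not depend on later bits. After $p-1$ trial points, two problems with different unique optima remain consistent with all answers.

**Statement 2.** Let $M=2\kappa$, $X=[-1,M^{N+1}]$, $x_0=-1$ and

$$
Q_s(x)=\max\{-(\kappa-1)x,\ 0,\ x-M^s\},\qquad s=1,\dots,N.
$$

The imbalance is $\kappa$. We have $x_1=M^{N+1}$, after which both sloped pieces are stored for every scenario.

Suppose that exactly the scenarios $1,\dots,v$ lack their flat piece, where $v\ge1$. Their models have kinks at $M^s/\kappa$. The master objective is strictly decreasing to the left of $M/\kappa$ and strictly increasing to the right of $M^v/\kappa$, so the next iterate $x$ lies between these points. Scenario $v$ returns its flat piece, and the algorithm does not stop.

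Let $u$ of the $v$ kinks be at most $x$. The right derivative of the master objective at $x$ is nonnegative, so $u-(\kappa-1)(v-u)\ge0$. Since $x\ge M^u/\kappa>M^{u-1}$, scenarios $1,\dots,u-1$ do not return their flat piece. Those that still lack it form an initial segment of length $v'\ge u-1$. Hence

$$
v'+\kappa\ge(1-1/\kappa)(v+\kappa).
$$

Going from $v=N$ to $v=0$ thus takes at least $\ln(1+N/\kappa)/\ln\frac{\kappa}{\kappa-1}$ iterations. This is at least $(\kappa-1)\ln(1+N/\kappa)$. ∎

### Proof of Theorem 3.1

Let $M=4N^2$, $X=[0,M^{N+1}]$, $x_0=0$ and

$$
Q_s(x)=\max\{0,\ x-M^s\},\qquad c=-\frac{t-1/2}{N},\qquad t\in\{1,\dots,N\}.
$$

The family consists of these problems and all renumberings of their scenarios. The unique optimum is $M^t$. The multi-cut algorithm finds the flat pieces at $x_0$ and the sloped pieces at $x_1=M^{N+1}$, so it stops at $x_2$.

Consider an irrevocable scheme. Its initial cuts are $\sum_{s\in S}\theta_s\ge0$ for $S\in\mathcal S^0$. Let $m(v)$ be the number of scenarios $s\le v$ in the same initial aggregate as $v$. Call $v$ a *barrier* if $t\le v<t+m(v)$.

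*Claim: if $v$ is a barrier and $x_1,\dots,x_{k-1}>M^v$, then $x_k>M^{v-1}$.*

Suppose that $x_k\le M^{v-1}$, and take optimal multipliers for the master cuts. For each $s$, the multipliers of the cuts containing $\theta_s$ sum to one. Let $\alpha_s\in[0,1]$ be the part belonging to cuts that use the sloped piece of $s$. The upper bound on $x$ is slack, so optimality gives

$$
\sum_s\alpha_s\ge t-\tfrac12 .
\tag{9}
$$

The initial cuts and complementary slackness give

$$
0\le N\sum_s\theta_s=\sum_s\alpha_s(x_k-M^s)\le NM^{v-1}-M^v\sum_{s\ge v}\alpha_s .
$$

Hence $\sum_{s\ge v}\alpha_s\le N/M$.

A scenario $s\le v$ appears with its flat piece only in its initial cut. So $1-\alpha_s$ is the multiplier of that cut, and $\alpha_s=\alpha_v$ for all $m(v)$ scenarios $s\le v$ in the initial aggregate of $v$. Therefore

$$
\sum_s\alpha_s\le v-m(v)+m(v)\frac NM\le t-1+\frac14 .
$$

This contradicts (9) and proves the claim.

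Suppose that $x_K=M^t$. For each barrier $v$, the first of the iterates $x_1,\dots,x_K$ that is at most $M^v$ lies in $(M^{v-1},M^v]$. These intervals are disjoint, so $K$ is at least the number of barriers.

In case (i), $\mathcal S^0$ does not depend on $t$. Each $v$ is a barrier for exactly $m(v)$ values of $t$. The average number of barriers over $t$ is thus

$$
\frac1N\sum_vm(v)\ge\frac1{2N}\sum_{S\in\mathcal S^0}|S|^2\ge\frac N{2A}.
$$

In case (ii), take $t=1$. The cuts at $x_0$ are the same for every assignment of the right-hand sides to the scenarios, and so is $\mathcal S^0$. Assign the smallest values $M^s$ to a largest aggregate. All its members are barriers, and there are at least $N/A$ of them. ∎

### Proof of Theorem 4.1

Every master problem is a relaxation of (1), so the algorithm stops only at an optimum.

Fix an iteration $k\ge2$. Let $\tilde Q_s=\max_{j\in K_s}\ell_{sj}$. Let $\tilde D$ be the defect for these functions, where pieces that are not kept have intercept $-\infty$.

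**Step 1: The aggregation error.** Let $\alpha_{Sj}$ be optimal multipliers of the cuts (6). They sum to one for each $S$. Setting $\mu_{sj}=\pi_s\alpha_{Sj}$ for $s\in S$, and taking the multipliers of the rows of $X$, gives a dual vector $\omega_k$. It is supported on kept pieces and tight rows.

Call an aggregate $S$ *split* if, for some $i,j\in K_S$, the numbers $\ell_{si}(x_k)-\ell_{sj}(x_k)$ with $s\in S$ include both a positive and a negative one. If $S$ is not split, a piece that maximizes the right side of (6) at $x_k$ is maximal in $K_S$ for every member. Indeed, a piece that was better for one member would be at least as good for all, and so better in the sum. Such aggregates contribute nothing to $\tilde D(\omega_k,x_k)$.

The members of a noncritical aggregate have identical slacks on $K_S$, namely $0$ on $I$ and $\tau_j$ elsewhere. Their functions $\ell_{si}-\ell_{sj}$ therefore coincide, and the aggregate is not split.

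A critical aggregate that is split by a pair $i<j$ lies in a bucket with values strictly on both sides of $(g_j-g_i)^Tx_k$. There is at most one such bucket for each worker and pair, and it has probability less than $\delta$. A worker has at most $\hat B^2/2$ pairs. Hence the split aggregates have total probability at most $\rho/4$, and

$$
\tilde D(\omega_k,x_k)\le\rho/4 .
\tag{10}
$$

If the widening condition does not hold, then $\tilde Q_s(x_k)=Q_s(x_k)$ for every $s\notin V_k$. In that case,

$$
D(\omega_k,x_k)\le\rho/4+\nu_k .
\tag{11}
$$

**Step 2: The invariant.** There is always a dual vector $\omega=(\mu,\eta)$ with

$$
\sum_s\sum_{j\notin I_s}\mu_{sj}+\sum_{l:\ a_l^Tz<b_l}\eta_l\le\rho .
\tag{12}
$$

Initially, we take the dual vector of the single-cut master. It uses only tight rows, and its $\mu$ has total weight one. While the center is unchanged, the sets $I_s$ can only grow, so (12) persists. When the algorithm advances, (11) is at most $\rho/2$ and $\omega_k$ uses only stored pieces. Hence $\omega_k$ satisfies (12) for the new center and level.

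**Step 3: Widening.** The left side of (12) equals $\tilde D(\omega,z)$. Lemma 2.1 for the functions $\tilde Q_s$, together with (10), gives

$$
\tilde D(\omega,x_k)\le\tfrac54\gamma\rho .
\tag{13}
$$

Suppose that a piece $j\in J_{s_0}\setminus K_{s_0}$ exceeds all kept pieces of $s_0$ at $x_k$. Let $I$ and $\tau_j$ belong to the class of $s_0$. Then $\tau_j$ is finite, and

$$
(g_j-g_i)^T(x_k-z)>\sigma_{s_0j}>\tau_j\qquad\text{for all }i\in I .
$$

The members of this class that keep $j$ have probability at least $\Gamma\rho$ and satisfy $\sigma_{sj}\le\tau_j$. For each of them, piece $j$ exceeds all pieces in $I$ at $x_k$. By (12), $\omega$ places weight at least $\Gamma\rho-\rho$ on these exceeded pieces.

Comparison with (13) gives $\Gamma\le1+\frac54\gamma\le2\gamma$, since $\gamma\ge2$. Thus $\Gamma\le4\gamma$ throughout, and the algorithm widens at most $\log_2(4\gamma)$ times.

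**Step 4: The number of iterations.** If the algorithm stays, then $\nu_k>\rho/4$, and (11) shows that $k$ is a discovery iteration. By Lemma 2.2, this happens at most $9\gamma B^2L$ times.

Suppose that the algorithm advances with $\rho<4\pi_{\min}$. Then $V_k$ and the union of the split aggregates each have probability below $\pi_{\min}$, so both are empty. The master is exact at $x_k$, and the algorithm would have stopped. Hence it advances at most $L$ times.

Including the first and last iterations, and using $B\ge2$ and $\gamma\ge2$, the total is at most

$$
2+\log_2(4\gamma)+L+9\gamma B^2L\le10\gamma B^2L .
$$

**Step 5: The number of cuts.** Fix a worker. For each class and each $j\notin I$, the members with $j\in J_s$ and $\sigma_{sj}<\tau_j$ have probability below $\Gamma\rho$. The critical scenarios therefore have probability at most $B2^B\Gamma\rho$. The number of breakpoints, summed over all pairs, is at most

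$$
\frac{B^2}2\cdot\frac{B2^B\Gamma\rho}{\delta}\le4r\gamma B^52^B=:H .
$$

There are at most $3^B$ pairs of sets $I\subseteq K$. For each pair, there is at most one noncritical aggregate. The critical aggregates correspond to distinct sign patterns of $(\beta_{sj})_{j\in K}$ with respect to at most $H$ hyperplanes, in dimension at most $B$. An arrangement of $h\le H$ hyperplanes has at most $\sum_{i\le B}2^i\binom hi\le(2H+1)^B$ such patterns. Each aggregate sends at most $B$ cuts, which gives the stated bound. ∎

Corollary 4.2 follows because $B$ and $\kappa$ are determined by $W$, $T$, $q$ and the rows $a_l$.
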